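# A Sharp Degree Threshold for Stable Universality of Spectral-Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear spectral-temporal graph neural networks can produce any target signal under mild conditions, and orthogonal bases such as the Gegenbauer basis are recommended for training them quickly. We determine when both properties can hold together. With $N$ nodes, $T$ snapshots and filter degree $K$, universality requires $(K+1)T\ge N$. We show that well-conditioned universality has the sharp threshold $KT\approx RN$, where $R$ is the peak density of the graph spectrum relative to the arcsine law. Below it, every input gives an exponential condition number in every fixed Gegenbauer or Jacobi basis. Above it, a sufficiently long Gaussian input gives a polynomial one. Among connected simple graphs, $R=1$ holds only for graphs that look like a path near almost every node. This follows from a new lower bound on the number of spanning trees. Random $d$-regular graphs have $R=\sqrt{d-1}$, and the best $d$-regular graphs have $R=(\pi/\sqrt{12}+o(1))\sqrt d$.

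## 1 Introduction

Spectral-temporal graph neural networks (SPTGNNs) model a multivariate time series by combining polynomial graph filters with filters along the time axis. Jin et al. [1] support this design with two results. A linear SPTGNN is **universal** when the Laplacian has simple spectrum and no graph frequency is missing [1, Thm. 1]. Training is **fastest** in a basis orthonormal for the signal density [1, Thm. 3], which motivates their Gegenbauer convolution.

The first result is proved by interpolating at all $N$ eigenvalues, with no control on the size of the interpolant. The natural improvement would merge the two results, giving universality with a well-conditioned Gegenbauer model, ideally at the degree $N/T$ that $T$ snapshots permit. This raises three questions.

> **Q1.** Which degree is necessary and sufficient for well-conditioned universality?
>
> **Q2.** On which graphs does the parameter count already give that degree?
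>
> **Q3.** How small can the overhead be on graphs of a given node degree?

Our contributions are as follows.

- We locate the threshold $KT\approx RN$ and compute the exact exponential cost of using no spare parameters (**Q1**; Sec. 4.2).
- We prove an explicit lower bound for every connected simple graph and every input. Without spare parameters, it is exponential in $b/T$, where $b$ counts the nodes of degree other than two. As a result, only path-like graphs avoid a constant-factor overhead (**Q2**; Sec. 4.3).
- We construct regular graphs with asymptotically minimal overhead. They beat random regular graphs by a constant factor (**Q3**; Sec. 5).

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Secs. 4 and 5 state the results, Sec. 6 evaluates them on concrete graphs, and Sec. 7 concludes. All proofs are in ***Appendix A***.

## 2 Related Work

### 2.1 Spectral Graph Neural Networks

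The analyses in [1] extend those of Wang and Zhang [2] for static graphs. Guo and Wei [3] compute the signal-adapted orthonormal basis. Jiang et al. [4] discuss polynomial filters as interpolants, and Bianchi [5] tests fitted filters at frequencies unseen in training. These works do not determine the degree at which universality becomes stable.

### 2.2 Conditioning of Krylov Matrices

The design matrix of a linear SPTGNN is a block Krylov matrix. In the monomial basis, Krylov matrices of symmetric operators are exponentially ill-conditioned [6]. For Gaussian blocks, Chen et al. [7], building on Peng–Vempala and Nie, bound the inverse of a square block Krylov matrix by a quantity exponential in the number of blocks. We use orthogonal bases, where exponential growth can be avoided, and find how many extra blocks this takes.

### 2.3 Interpolation and Spanning Trees

Density conditions for stable interpolation go back to Beurling and Landau [8]. There are versions for scalar polynomials [9], [10] and necessary conditions for multichannel bandlimited signals [11]. Kostochka [12] bounds the number of spanning trees in terms of the degree sequence, with a general bound for minimum degree at least three. We need a bound that covers all degrees and loses no exponential factor on paths.

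## 3 Preliminary

Let $G$ be an undirected graph with nonnegative weights and $N\ge2$ nodes, none isolated. Its normalized adjacency matrix $\hat A=I-\hat L$ has orthonormal eigenvectors $u_i$ and eigenvalues $x_i=\cos\theta_i$, where $0=\theta_1\le\dots\le\theta_N\le\pi$. Put $\chi(z)=\det(zI-\hat A)$. A *simple* graph is unweighted and has no loops or multiple edges.

An input window is a matrix $X\in\mathbb R^{N\times T}$ with columns $X_t$. Additional feature dimensions count as additional columns. We write $n=K+1$, and use $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms.

**Spectral Density.** Let $\nu_N=\frac1N\sum_i\delta_{\theta_i}$. In asymptotic statements, $N\to\infty$ along a sequence of graphs with $\nu_N\to\nu$ weakly. The **peak density** is
$$R=\pi\,\operatorname*{ess\,sup}_{\theta}\frac{d\nu}{d\theta}\in[1,\infty],$$
with $R=\infty$ if $\nu$ has no bounded density. Thus $R=1$ exactly when the eigenvalues follow the arcsine law. We also use the potential and its oscillation,
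$$U(z)=\int\log|z-\cos\theta|\,d\nu(\theta),\qquad \Omega=\sup_{[-1,1]}U-\inf_{[-1,1]}U .$$

**Resolved Spectra.** Let $\Delta_N=\sup_I|\nu_N(I)-\nu(I)|$ over intervals $I$. We say that the windows *resolve the spectrum* if $R<\infty$ and $\Delta_N=o(T/N)$. If $R<\infty$ then $\Delta_N\to0$, so this holds whenever $N/T$ grows slowly enough. Upper bounds need a condition at this scale, since one eigenvalue of multiplicity $T+1$ destroys universality.

## 4 A Theoretical Framework of Stable Universality

### 4.1 General Formulation

**Model.** For a vector $p=(p_1,\dots,p_T)$ of real polynomials of degree at most $K$, define
$$F(p)=\sum_{t=1}^Tp_t(\hat A)X_t,\qquad\text{so that}\qquad u_i^\top F(p)=\xi_i^\top p(x_i),\quad \xi_i=X^\top u_i. \tag{1}$$
Consider any linear SPTGNN whose temporal filters and readout are shared across nodes, as in the proof of [1, Thm. 1]. These maps commute with graph filters. Each output column therefore has the form (1), with $K$ the total degree over all blocks, even with residual connections. Conversely, $T$ parallel blocks realize any $p$. We exclude node-specific temporal filters, which can fit one window without using the graph.

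**Definition 1 (Gain).** Let $\|p\|_\infty=\max_{x\in[-1,1]}|p(x)|$. If $F$ is onto, its gain is
$$\Lambda=\|X\|\,\max_{|y|=1}\ \min\{\|p\|_\infty:F(p)=y\}.$$
Otherwise $\Lambda=\infty$. We write $\Lambda^*$ for the infimum of $\Lambda$ over all windows.

Universality means $\Lambda<\infty$, which forces the number of **spare parameters** $s=nT-N$ to be nonnegative. Taking $y=u_1$ shows $\Lambda\ge1$. The gain does not depend on a basis, but it controls the conditioning of training.

**Lemma 1.** *Let $\varphi_0,\dots,\varphi_K$ be the orthonormal polynomials of a probability measure on $[-1,1]$, and let $S^2=\max_{[-1,1]}\sum_k\varphi_k^2$. Put $M=[\varphi_0(\hat A)X,\dots,\varphi_K(\hat A)X]$, and let $\kappa$ be the condition number of $MM^\top$. Then $\Lambda/S\le\sqrt\kappa\le S\Lambda$.*

The Hessian of the squared loss has the same nonzero eigenvalues as $MM^\top$. For fixed Gegenbauer or Jacobi parameters, $S$ is polynomial in $n$ [13, Sec. 7.32], so **$\kappa$ equals $\Lambda^2$ up to polynomial factors**. A signal-adapted basis [3] can reduce $\kappa$, but the learned filters remain as large as $\Lambda$ dictates.

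Our lower bounds on $\Lambda$ all come from the next lemma, which eliminates the window from the problem.

**Lemma 2.** *Suppose $\Lambda<\infty$, and let $z\in\mathbb C$ have distance $\delta>0$ from $[-1,1]$. There is a complex polynomial $q$ of degree at most $s$ such that $f=\chi q$ satisfies*
$$f(z)=1,\qquad |f(\cos\zeta)|\le B^Te^{nT|\operatorname{Im}\zeta|}\quad(\zeta\in\mathbb C),\qquad B=1+2(1+|z|)\Lambda/\delta .$$

### 4.2 The Degree Threshold

**Theorem 1.** *Suppose $N/T\to\infty$ and $nT/N\to\rho\in[1,\infty)$.*

1. *If $\rho<R$, then $\Lambda^*\ge e^{cn}$ for some $c>0$ and all large $N$.*
2. *If $\rho>R$ and the windows resolve the spectrum, then $\Lambda^*\le n^{O(1)}$.*
3. *Under the hypotheses of (2), suppose also that $T/\log^3N\to\infty$. Then a window with independent standard Gaussian entries has $\Lambda\le n^{O(1)}$ with probability $1-o(1)$. The exponent depends only on $\rho/R$.*

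A random window thus has the same threshold as the best one. With no spare parameters, we also obtain the exact exponent.

**Theorem 2.** *If $nT=N$, $n\to\infty$ and the windows resolve the spectrum, then $\Lambda^*=e^{(\Omega+o(1))n}$.*

### 4.3 Graphs That Need No Spare Parameters

The matrix-tree theorem expresses $\chi'(1)$ through the number $\tau(G)$ of spanning trees and the node degrees $d_v$. This connects Lemma 2 to a combinatorial inequality.

**Theorem 3.** *If $G$ is a connected simple graph in which $b$ nodes have degree other than two, then*
$$\tau(G)\ \ge\ 1.03^{\,b}\prod_v\frac{d_v}2 .$$

The following consequence makes no asymptotic or spectral assumption.

**Theorem 4.** *For every such graph, all $K,T$ with $s\ge0$, and every window,*
$$\Lambda\ \ge\ \frac1{400\,n^4}\left[1.03^{\,b}\Big(\frac{s}{22\,nT}\Big)^{2s}\right]^{1/T},\qquad\text{where }0^0=1.$$

The universality proofs in [1], [2] filter one combined signal at degree $N-1$. In that case Theorem 4 gives $\Lambda\ge1.03^{\,b}/(400N^4)$, however well the eigenvalues are separated and however evenly the signal covers them.

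**Corollary 1.** *A sequence of connected simple graphs has $R=1$ if and only if all but $o(N)$ nodes have degree two and have two neighbors of degree two.*

The graphs learned in [1] are dense and weighted. For such graphs the overhead can grow with $N$.

**Proposition 1.** *For any weighted graph, let $\sigma^2=\|\hat A\|_F^2/N$. Every window has $\Lambda\ge\frac\sigma6\exp\big(\frac{3N}{4T}-7\sigma n\big)$.*

Suppose all pairs of nodes have weights within a constant factor of each other, as for a symmetrized softmax with bounded logits. Then $\sigma\asymp N^{-1/2}$. If $N/T\gg\log N$, a gain polynomial in $N$ requires $K\gtrsim N^{3/2}/T$.

### 4.4 Connection to Related Work

After Lemma 2, the proof of Theorem 1(1) is Beurling's argument with Jensen's formula [8]. Estimating Lagrange polynomials by potentials, as in Theorem 2, is classical [14]. Theorem 1(3) uses the intrinsic freeness theorem of [15] and a rational approximation of the sign function in the spirit of Newman [16]. To our knowledge, the sharp threshold for block Krylov matrices, Theorems 3 and 4, Corollary 1, and Theorem 5 below are new.

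## 5 Methodology: Extremal Windows and Graphs

**Round-Robin Windows.** We deal the eigenvectors out to the snapshots in turn: $X_t=\sum_{i\equiv t\ (\mathrm{mod}\ T)}u_i$.

**Proposition 2.** *Let $1\le T<N$ and $\gamma=\min_i(\theta_{i+T}-\theta_i)>0$. If $K\ge\pi/\gamma+2$, the round-robin window has $\Lambda=O(n^5)$.*

**Products of Projective Planes.** A small $R$ calls for a flat spectrum. Incidence graphs of projective planes have almost all eigenvalues at two opposite values, and Cartesian products add eigenvalues. Planes of geometrically decreasing orders therefore imitate the binary digits of a uniform random variable. This is asymptotically optimal.

**Theorem 5.** *Let $R_d$ be the infimum of $R$ over sequences of connected $d$-regular simple graphs. As $d\to\infty$,*
$$R_d=\big(\pi/\sqrt{12}+o(1)\big)\sqrt d\approx0.907\sqrt d .$$
*The lower bound holds for all simple graphs of minimum degree at least $d$.*

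## 6 Evaluation on Concrete Graphs

We call regular graphs *tree-like* if they have $o(N)$ cycles of each fixed length, as random regular graphs do. The values below are derived in Appendix A.10. In the setting of Theorem 2, the best Gegenbauer condition number is $(e^{2\Omega}+o(1))^{N/T}$.

| Graphs | Overhead $R$ | $e^{2\Omega}$ |
|---|---|---|
| Paths and cycles | $1$ | $1$ |
| Tree-like $d$-regular, $d\ge3$ | $\sqrt{d-1}$ | $(d-1)^{d-1}/(d-2)^{d-2}$ |
| Tree-like cubic graph on $\beta N$ nodes, with the rest forming a pendant path | $1+(\sqrt2-1)\beta$ | $4^\beta$ |

The last row has $b\sim\beta N$ and, for $s=0$, gain $\Lambda^*=2^{(1+o(1))b/T}$. The order $b/T$ of the exponent in Theorem 4 is therefore optimal.

## 7 Conclusion

Universality and well-conditioned Gegenbauer training are compatible only after over-parameterizing by the factor $R$. Among connected simple graphs, this factor is one only for path-like graphs.

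Our results concern exact fitting of a window with node-shared temporal filters. The Gaussian upper bound needs long windows, and the constant $1.03$ is not optimized. One logarithmic gap remains. When $b\sim\beta N$, Theorem 4 shows that subexponential gain needs $s/N\gtrsim\beta/\log(2/\beta)$, while our example achieves $s/N=O(\beta)$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Since $\varphi_0=1$ and $MM^\top\preceq\|X\|^2\sum_k\varphi_k(\hat A)^2$, we have $\|X\|\le\|M\|\le S\|X\|$. If $p$ has coefficient vector $c$, then $F(p)=Mc$ and $|c|\le\|p\|_\infty\le S|c|$. With $\mu$ the $N$-th singular value of $M$, this gives $1/\mu\le\Lambda/\|X\|\le S/\mu$. Now use $\sqrt\kappa=\|M\|/\mu$. ∎

### A.2 Proof of Lemma 2

The vector $(\hat A-zI)^{-1}X_t$ has norm at most $\|X\|/\delta$. Fitting its real and imaginary parts gives a complex vector polynomial $Q_t$ of degree at most $K$ with
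$$F(Q_t)=(\hat A-zI)^{-1}X_t,\qquad\|Q_t\|_\infty\le2\Lambda/\delta .$$
Let $P(x)$ be the $T\times T$ matrix with columns $e_t-(x-z)Q_t(x)$, and put $f=\det P$. Then $f(z)=1$ and $\deg f\le nT$.

By (1), $\xi_i^\top Q_t(x_i)=\xi_{i,t}/(x_i-z)$, so $\xi_i^\top P(x_i)=0$. If an eigenvalue has multiplicity $m$, its $m$ vectors $\xi_i$ are linearly independent because $F$ is onto. So $P$ has corank at least $m$ there, and $f$ vanishes to order at least $m$. Hence $\chi$ divides $f$.

On $[-1,1]$ each column of $P$ has norm at most $B$, so $|f|\le B^T$ by Hadamard's inequality. The bound off the real axis is Bernstein's growth estimate for the trigonometric polynomial $f(\cos\zeta)$. ∎

### A.3 Proof of Proposition 2

Here $\xi_i=e_t$ for $i\equiv t$, and $\|X\|^2=\lceil N/T\rceil\le\pi/\gamma+1\le n$. So (1) splits into $T$ scalar interpolation problems, each with $\gamma$-separated angles. It suffices to solve each one, for data of norm one, with supremum $O(n^{9/2})$.

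Since $\gamma\ge\pi/n$, the nodes of a class are at distance at least $1-\cos\gamma\ge2/n^2$ from each other. A class with one node is fitted by a constant. Otherwise let $x',x''$ be its extreme nodes, and let $\ell$ be the linear interpolant there. Then $\ell=O(n^2)$ on $[-1,1]$, and $|\ell|\le1$ between $x'$ and $x''$. We seek the interpolant in the form $\ell+(x-x')(x-x'')g$ with $\deg g\le J=K-2$. The values required of $g$ at the interior nodes have norm $O(n^4)$.

The interior angles and their negatives form a set $\{t_j\}$ that is $\gamma$-separated modulo $2\pi$. For such a set, the Montgomery–Vaughan inequality [17] gives
$$\sum_{|k|\le J}\Big|\sum_jc_je^{ikt_j}\Big|^2\ge\Big(2J+1-\frac{2\pi}\gamma\Big)\sum_j|c_j|^2\ge\sum_j|c_j|^2 .$$
So the evenly extended data have a trigonometric interpolant of degree $J$ with coefficient norm $O(n^4)$, and hence supremum $O(n^{9/2})$. Its real even part is the required $g(\cos\theta)$. ∎

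### A.4 Proof of Theorem 1

**Part (1).** Fix $a\in\mathbb R$ and $\eta,r>0$, and apply Lemma 2 at $z=\cos(a+i\eta)$. The entire function $f(\cos\zeta)$ vanishes at the eigenvalue angles, with multiplicity. Jensen's formula on the disc of radius $r$ about $a+i\eta$ gives
$$\sum_j\log^+\frac r{|\theta_j-a-i\eta|}\le T\log B+nT\Big(\eta+\frac{2r}\pi\Big). \tag{2}$$
If the claim fails, some subsequence has windows with $\log\Lambda=o(n)$. Divide (2) by $N$, pass to the limit, and then let $\eta\downarrow0$. We obtain $(k_r*\nu)(a)\le\rho/\pi$, where $k_r(\theta)=\frac1{2r}\log^+(r/|\theta|)$ is a probability density on $[-r,r]$. Letting $r\downarrow0$ shows that $\nu$ has density at most $\rho/\pi$. This contradicts $\rho<R$.

**Part (2).** The interval $[\theta_i,\theta_{i+T}]$ has $\nu_N$-mass at least $T/N$. Its $\nu$-mass is therefore at least $(1-o(1))T/N$, so
$$\gamma\ge(1-o(1))\frac{\pi T}{RN}. \tag{3}$$
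Since $\rho>R$, Proposition 2 applies for large $N$.

**Part (3).** *Step 1: polynomial features.* Choose $\varepsilon>0$ with $\lambda:=R/((1-\varepsilon)\rho)\in(0,1)$. Choose an integer $m\ge1$ such that $\frac2w\big(\frac{1-w}{1+w}\big)^{2m}\le\varepsilon$ for all $w\ge\frac12$. Put
$$J=K-2m,\qquad w=J\sin\theta,\qquad V_\pm=(1+w)^{2m}\pm(1-w)^{2m},$$
$$\Psi(\theta)=(V_+\cos k\theta,\ V_-\sin k\theta)_{k=1}^J\in\mathbb R^{2J}.$$
Each coordinate of $\Psi$ is an even trigonometric polynomial of degree at most $K$, and hence a polynomial of degree at most $K$ in $\cos\theta$. We have
$$|\Psi|^2=\frac J2(V_+^2+V_-^2)+\frac12(V_+^2-V_-^2)\sum_{k=1}^J\cos2k\theta,\qquad 0\le\frac{V_+^2-V_-^2}{V_+^2+V_-^2}\le2\Big(\frac{1-w}{1+w}\Big)^{2m}.$$
Let $\theta\in[0,\pi]$. If $w\le\frac12$, then $\theta$ is within $\pi/(4J)$ of $0$ or $\pi$, and the cosine sum is nonnegative. Otherwise its modulus is at most $1/\sin\theta=J/w$. In both cases,
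$$|\Psi|^2\ge(1-\varepsilon)\frac J2(V_+^2+V_-^2). \tag{4}$$
In particular, $1\le|\Psi|\le n^{O(1)}$ for large $n$.

*Step 2: a frame bound.* Let $\psi_i=\Psi(\theta_i)/|\Psi(\theta_i)|$. For a unit vector $c=(c',c'')\in\mathbb R^{2J}$, put
$$h(\theta)=\Big(\sum_kc'_k\cos k\theta\Big)^2+\Big(\sum_kc''_k\sin k\theta\Big)^2 .$$
By Cauchy–Schwarz and (4), $(c^\top\psi_i)^2\le2h(\theta_i)/((1-\varepsilon)J)$. Also $\int_0^\pi h=\pi/2$ and $\int_0^\pi|h'|\le\pi J$. Integration by parts gives $\int h\,d\nu_N\le R/2+\pi J\Delta_N=R/2+o(1)$. Therefore
$$\frac1T\Big\|\sum_i\psi_i\psi_i^\top\Big\|\le\lambda+o(1). \tag{5}$$

*Step 3: the smallest singular value.* By rotation invariance, the $\xi_{i,t}$ are independent standard Gaussians. Put
$$H=\sum_{i,t}\xi_{i,t}C_{it},\qquad C_{it}=T^{-1/2}e_i(\psi_i\otimes e_t)^\top,\qquad Y=\begin{pmatrix}I&H\\H^\top&-I\end{pmatrix}.$$
Then $\sum C_{it}C_{it}^\top=I$, and $\|\sum C_{it}^\top C_{it}\|\le\lambda+o(1)$ by (5).

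We use [15, Thm. 2.1] in the following form. Let $Y=Y_0+\sum_jg_jY_j$ be self-adjoint of size $D$, with independent standard Gaussians $g_j$. Let $Y_{\rm free}$ be obtained by replacing the $g_j$ with a free semicircular family. Put $\sigma_Y^2=\|\sum_{j\ge1}Y_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-r^2}$, every eigenvalue of $Y$ lies within
$$O\big((v\sigma_Y)^{1/2}\log^{3/4}D+vr\big)$$
of the spectrum of $Y_{\rm free}$.

Here $\sigma_Y=1$ for large $N$, and $D=O(N)$. Also $v^2=2/T$, because the $C_{it}$ are orthogonal with Frobenius norm $T^{-1/2}$. Taking $r=T^{1/4}$ makes the distance $o(1)$.

Realize the semicircular elements as $\ell_{it}+\ell_{it}^*$, where the creation operators $\ell_{it}$ are isometries with orthogonal ranges. Then
$$H_{\rm free}^*=\sum C_{it}^\top\otimes\ell_{it}+\sum C_{it}^\top\otimes\ell_{it}^* .$$
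The first sum is an isometry, and the second has norm at most $\sqrt\lambda+o(1)$. So $H_{\rm free}H_{\rm free}^*\succeq(c_0^2-o(1))I$, where $c_0=1-\sqrt\lambda$.

By Schur complements, a number $x>-1$ is in the spectrum of $Y$ exactly when $x^2-1$ is in that of $HH^\top$. The same holds for the free operators. Thus $Y_{\rm free}$ has no spectrum in $(-1,\sqrt{1+c_0^2}-o(1))$, while $\sqrt{1+\lambda_{\min}(HH^\top)}\ge1$ is an eigenvalue of $Y$. Hence $\lambda_{\min}(HH^\top)\ge c_0^2-o(1)$ with probability $1-o(1)$.

*Step 4: fitting.* On this event, for any unit target $y$ we can solve $(Hc)_i=u_i^\top y/|\Psi(\theta_i)|$ with $|c|=O(1)$. Split $c$ into blocks $c_j\in\mathbb R^T$ and set $p(\cos\theta)=T^{-1/2}\sum_j\Psi_j(\theta)c_j$. Then $F(p)=y$ by (1), and $\|p\|_\infty\le n^{O(1)}/\sqrt T$. Finally, $\|X\|=O(\sqrt N)=O(\sqrt{nT})$ with probability $1-o(1)$. ∎

### A.5 Proof of Theorem 2

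Let $\nu_0$ be the uniform law on $[0,\pi]$. The factorization
$$|\cos\zeta-\cos\theta|=\tfrac12e^{\operatorname{Im}\zeta}\,|1-e^{i(\zeta+\theta)}|\,|1-e^{i(\zeta-\theta)}| \tag{6}$$
shows that its potential at $\cos\zeta$ is $|\operatorname{Im}\zeta|-\log2$. The positive measures $\nu$ and $R\nu_0-\nu$ have upper semicontinuous potentials with a continuous sum. So $U$ is continuous on $\mathbb C$.

**Lower bound.** Since $s=0$, Lemma 2 has $f=\chi/\chi(z)$. Fix $z$ and $z'=\cos\zeta$ outside $[-1,1]$. Taking logarithms in the bound on $|f(z')|$ and dividing by $N$ gives
$$U(z')-U(z)-|\operatorname{Im}\zeta|\le\liminf\frac{\log\Lambda^*}n .$$
Let $z'$ and $z$ tend to a maximizer and a minimizer of $U$ on $[-1,1]$.

**Upper bound.** Use the round-robin window. Each class has $n$ nodes, and by (3) their distances are at least $\eta_n=c/n^2$ for a fixed $c>0$. The empirical law of the angles in a class differs from $\nu$ by $O(1/n)$ on every interval.

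The function $\theta\mapsto\log\max(|x-\cos\theta|,\eta_n)$ has total variation $O(\log n)$. By Dini's theorem, its $\nu$-integral tends to $U(x)$ uniformly on $[-1,1]$. So, uniformly in $x$ and the class,
$$\prod_{j\in\text{class}}\max(|x-x_j|,\eta_n)=e^{nU(x)+o(n)} .$$
It follows that $\prod_{j\ne i}|x-x_j|\le e^{nU(x)+o(n)}$ and $\prod_{j\ne i}|x_i-x_j|=e^{nU(x_i)+o(n)}$. Every Lagrange polynomial of the class is therefore at most $e^{(\Omega+o(1))n}$ in modulus. Summing these polynomials and multiplying by $\|X\|=\sqrt n$ costs only a polynomial factor. ∎

### A.6 Proof of Theorem 3

Put $\Phi(G)=\tau(G)/\prod_v(d_v/2)$. The complete graphs on $2$, $3$ and $4$ nodes have $\Phi=4$, $3$ and $256/81$, and satisfy the claim. For every other $G$, we find a smaller connected simple graph $G'$ with at least two nodes such that
$$\Phi(G)/\Phi(G')\ge1.03^{\,b(G)-b(G')}. \tag{7}$$
The theorem then follows by induction.

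If a node of degree two has nonadjacent neighbors, contract one of its edges. This preserves simplicity and all other degrees, and does not increase $\tau$. So (7) holds.

Otherwise we take $G'=G-v$, with $v$ chosen as follows. Take a leaf if there is one. Failing that, take a node of degree two, which now lies in a triangle. Failing that, all degrees are at least three. In this case take an end block of $G$, or $G$ itself if it is 2-connected. Among the nodes of this block that are not cut nodes of $G$, let $v$ have least degree. In every case $G'$ is connected.

Let $v$ have degree $d$, and let its neighbors $v_1,\dots,v_d$ have degrees $a_1\ge\dots\ge a_d\ge2$ in $G$. If $d\ge3$, then $a_d\ge3$. Moreover $a_{d-1}\ge d$ in that case, since an end block contains at most one cut node.

We use two standard facts about effective resistance [18, Chs. 2 and 4]. Adding an edge multiplies $\tau$ by one plus the resistance between its ends. Nonadjacent nodes of degrees $k$ and $l$ have resistance at least $1/k+1/l$, as one sees by shorting all other nodes together.

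Restore the edges $vv_1,\dots,vv_d$ in order. The first leaves $\tau$ unchanged. For $j\ge2$, the $j$-th multiplies it by at least
$$1+\frac1{j-1}+\frac1{a_j-1}=\frac{ja_j-1}{(j-1)(a_j-1)} .$$
Consequently,
$$\frac{\Phi(G)}{\Phi(G')}=\frac{\tau(G)}{\tau(G')}\cdot\frac2d\prod_{j=1}^d\frac{a_j-1}{a_j}\ \ge\ 2\prod_{j=1}^d\Big(1-\frac1{ja_j}\Big). \tag{8}$$
Also $b(G)-b(G')=\mathbf 1_{d\ne2}+\#\{j:a_j=3\}-\#\{j:a_j=2\}$. If $d=2$, then $a_1\ge3$ because $G$ is not a triangle. The cases are as follows.

| Case | $\Phi(G)/\Phi(G')$ is at least | $b(G)-b(G')$ is at most |
|---|---|---|
| $d=1,\ a_1=2$ | $1$ | $0$ |
| $d=1,\ a_1\ge3$ | $4/3$ | $2$ |
| $d=2,\ a_2=2$ | $1$ | $0$ |
| $d=2,\ a_2\ge3$ | $10/9$ | $2$ |
| $d=3,\ a_1\ge4$ | $10/9$ | $3$ |
| $d=3,\ a_1=3$ | $32/27$ | $4$ |
| $d\ge4$ | $17/16$ | $2$ |

The first five rows are substitutions in (8).

In the sixth row all three neighbors have degree three. Since $G$ is not the complete graph on four nodes, we may assume that $v_1$ and $v_2$ are nonadjacent. Their resistance in $G'$ is at least $1$. The second restored edge therefore multiplies $\tau$ by at least $3$, and the third by at least $2$. The ratio is at least $6(2/3)^4=32/27$.

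In the last row, (8) is at least $2(1-1/d)(1-w_d)$, where $w_d=\frac1d\big(\frac13+\sum_{j=2}^{d-1}\frac1j\big)$. We have $w_4=7/24$ and $w_{d+1}=(dw_d+1/d)/(d+1)$, so $w_d\le7/24$ for all $d\ge4$. The ratio is at least $2\cdot\frac34\cdot\frac{17}{24}=\frac{17}{16}$.

Since $1.03^2<17/16$, $1.03^3<10/9$ and $1.03^4<32/27$, every row satisfies (7). ∎

### A.7 Proofs of Theorem 4 and Corollary 1

By the matrix-tree theorem, the principal minor of $\hat L$ omitting $v$ equals $\tau(G)d_v/\prod_ud_u$. These minors sum to $\chi'(1)$, so Theorem 3 gives $\chi'(1)\ge2^{-N}1.03^{\,b}$. All roots of $\chi$ are at most $1$, and hence
$$\chi(x)\ge(x-1)\,2^{-N}1.03^{\,b}\qquad(x>1). \tag{9}$$

**Theorem 4.** Assume $\Lambda<\infty$, and put $\varepsilon=\max(s,T)/(nT)\in[1/n,1]$. By (6), the mean of $\log|\chi(\cos(a+i\varepsilon))|$ over $a\in[0,2\pi]$ is $N(\varepsilon-\log2)$. So some $z=\cos(a+i\varepsilon)$ has $|\chi(z)|\le2^{-N}e^{N\varepsilon}$.

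This point has $|z|<2$. By (6), its distance from $[-1,1]$ is at least $\cosh\varepsilon-1\ge\varepsilon^2/2$. Lemma 2 therefore gives $q$ with
$$|q(z)|\ge2^Ne^{-nT\varepsilon},\qquad B\le13n^2\Lambda .$$
Every point of $I=[1+\varepsilon^2/4,\,1+\varepsilon^2/2]$ is $\cos(i\eta)$ for some $0<\eta\le\varepsilon$. Lemma 2 and (9) give
$$\max_I|q|\le4n^2\,2^N\,1.03^{-b}B^Te^{nT\varepsilon}.$$
The affine map from $I$ to $[-1,1]$ sends $z$ to a point $w$ with $|w|\le28/\varepsilon^2$. Bernstein's growth estimate gives
$$|q(z)|\le(2|w|+1)^s\max_I|q|\le(8/\varepsilon)^{2s}\max_I|q| .$$
Combine the three displays, using $nT\varepsilon\le s+T$ and $\varepsilon\ge s/(nT)$:
$$1.03^{\,b}\le4n^2(13n^2\Lambda)^Te^{2(s+T)}(8nT/s)^{2s}\le(400n^4\Lambda)^T(22nT/s)^{2s}.$$
The factors with exponent $2s$ are read as $1$ when $s=0$. Rearranging proves the theorem. ∎

**Corollary 1.** Let $G_2$ be the subgraph induced by the nodes of degree two. Suppose $R=1$, so that $\nu=\nu_0$. Applying (9) at $x=\cosh\eta$ gives $\limsup(b/N)\log1.03\le\eta$ for every $\eta>0$. Hence $b=o(N)$.

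The principal submatrix of $\hat A$ on $G_2$ is half the adjacency matrix of $G_2$. By interlacing, it has the same limiting spectrum as $\hat A$, with second moment $1/2$. So the average degree of $G_2$ tends to two, which is the stated condition.

Conversely, under that condition $G_2$ has $N-o(N)$ nodes and is a cycle or a union of $o(N)$ paths. Then $\hat A$ differs from the normalized adjacency matrix of an $N$-cycle by a matrix of rank $o(N)$. Hence $\nu=\nu_0$. ∎

### A.8 Proof of Proposition 1

Note that $\sigma\le1$. By Markov's inequality, at least $3N/4$ eigenvalues have $|x_j|\le2\sigma$, and hence $|\theta_j-\pi/2|\le\pi\sigma$. Apply (2) with $a=\pi/2$, $\eta=\sigma$ and $r=9\sigma$. Since $9>e\sqrt{\pi^2+1}$, each of these eigenvalues contributes at least $1$. Here $z=-i\sinh\sigma$, so $B\le6\Lambda/\sigma$. Thus $3N/4\le T\log(6\Lambda/\sigma)+7\sigma nT$. ∎

### A.9 Proof of Theorem 5

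**Lower bound.** Minimum degree $d$ gives $\operatorname{tr}\hat A^2=\sum_u\sum_{v\sim u}(d_ud_v)^{-1}\le N/d$. We may assume $R<\infty$, and put $y=\pi/R\le\pi$. Among densities bounded by $1/y$, the integral of $\cos^2\theta$ is smallest for the uniform density on the interval of length $y$ centered at $\pi/2$. Hence
$$\frac1d\ge\frac12-\frac{\sin y}{2y}\ge\frac{y^2}{12}\Big(1-\frac{y^2}{20}\Big).$$
The last factor exceeds $1/2$, so $y\to0$ as $d\to\infty$. It follows that $y^2\le(12+o(1))/d$.

**Construction.** Fix $\varepsilon\in(0,1)$ and an integer $J$, and put $a=\sqrt{3(1-\varepsilon)}$. For $1\le j\le J$, choose a prime $q_j\sim a^24^{-j}d$ as $d\to\infty$. The incidence graph of the projective plane of order $q_j$ is connected and $(q_j+1)$-regular. Apart from $\pm(q_j+1)$, its adjacency eigenvalues are $\pm\sqrt{q_j}$, with equal multiplicities.

The remaining degree is $d_0=d-\sum_j(q_j+1)\sim vd$, where $v=1-(1-\varepsilon)(1-4^{-J})\in[\varepsilon,1]$. Take the Cartesian product of the $J$ incidence graphs with a sequence of connected tree-like $d_0$-regular graphs. These products are connected, simple and $d$-regular.

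By [19], the limiting adjacency spectrum of tree-like $k$-regular graphs has density
$$\frac{k\sqrt{(4(k-1)-E^2)_+}}{2\pi(k^2-E^2)} . \tag{10}$$
The limiting adjacency spectrum of the products, divided by $\sqrt d$, is the law of an independent sum $Y+Z$. Here $Y$ comes from the planes and $Z$ from the last factor. As $d\to\infty$, $Y$ converges in law to $Y_J=a\sum_{j\le J}\pm2^{-j}$ with independent uniform signs. By (10), the density of $Z$ converges uniformly to the semicircle density $g_v$ of variance $v$. So the density of $Y+Z$ converges uniformly to $y\mapsto\mathbb E\,g_v(y-Y_J)$.

The infinite sum $Y_\infty$ is uniform on $[-a,a]$, so $\mathbb E\,g_v(y-Y_\infty)\le1/(2a)$. Also $|Y_\infty-Y_J|\le a2^{-J}$, and the functions $g_v$ with $v\in[\varepsilon,1]$ are uniformly equicontinuous. For large $J$ and then all large $d$, the density of $Y+Z$ is therefore at most $1/(2a)+\varepsilon$.

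Passing to $x=(Y+Z)/\sqrt d$ multiplies the density by $\sqrt d$. Passing to $\theta$ multiplies it by $\sin\theta\le1$. Thus $R\le\pi\sqrt d\,(1/(2a)+\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.10 Derivation of the Values in Sec. 6

Paths and cycles have $\nu=\nu_0$, whose potential is constant on $[-1,1]$.

For tree-like $d$-regular graphs, substituting $E=d\cos\theta$ in (10) gives the angular density
$$\frac1{2\pi}\sqrt{\Big(d^2-\frac{(d-2)^2}{\sin^2\theta}\Big)_+}.$$
Its maximum is $\sqrt{d-1}/\pi$, so $R=\sqrt{d-1}$.

Put $q=d-1$ and write $E=1/u+qu$ with $|u|\le q^{-1/2}$. The Stieltjes transform of (10) is the Green function of the $d$-regular tree, $u/(1-u^2)$. Integrating it gives
$$U(E/d)=\text{const}-\log|u|-\tfrac{d-2}2\log|1-u^2| .$$
On the support, $|u|=q^{-1/2}$. There $U$ is smallest at $u^2=-1/q$ and largest at the endpoints. Outside the support it increases with $|E|$, up to $E=d$, where $u=1/q$. Hence $2\Omega=\log q+(d-2)\log\frac q{q-1}$, which is the tabulated value.

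Joining a path to a cubic graph by one edge changes $\hat A$ by rank at most four. So $\nu$ is the mixture of the two laws with weights $1-\beta$ and $\beta$. The density and potential of $\nu_0$ are constant, which gives the last row. ∎
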